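# Egalitarian and Equitable Sequences of Committees in Random Elections: Existence versus Hardness from Worst-Case Lattice Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

In each of $\tau$ levels, each of $n$ agents nominates one of $m$ candidates, and a nonempty committee of at most $k<m$ candidates is elected. An agent scores whenever her nominee is elected. Deltl, Fluschnik, and Bredereck showed that it is NP-hard to make all scores equal (*equitable*) or the smallest score large (*egalitarian*). We study uniformly random nominations, with $m$ and $k$ fixed and $\tau\ge n$ polynomial in $n$.

If $m\ge3$ and $\tau\ge n^{2m+20}$, then with high probability some sequence is both equitable and optimally egalitarian, and its score is easy to compute. Yet finding equitable sequences in polynomial time would approximate shortest independent vectors in *every* $d$-dimensional lattice within a polynomial factor in polynomial time.

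Our main result tolerates errors: if scores may differ by $\gamma\ge1$, we obtain such an approximation in polynomial space and $2^{O(d)}\gamma^d\cdot\mathrm{poly}$ time. Assume that this lattice problem has no algorithm using single-exponential time and polynomial space. Then no constant $\gamma$ is attainable in polynomial time. For $\tau\ge n^{2m+20}$, neither is a constant additive error in the egalitarian score. Under the same assumption, signings of constant discrepancy for uniformly random 0/1 matrices are hard to find, as Altschuler and Niles-Weed conjectured.

## 1 Prologue

Consider a group that makes a joint decision every day. No single decision pleases everyone, but over many days there is room to compensate those who lost. Deltl, Fluschnik, and Bredereck [9] formalized this and proved that making the best use of this room is NP-hard. They also proposed a relaxation in which the agents' scores may differ by some $\gamma$.

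Their hard elections are carefully built. What happens if the agents nominate at random? Do fair sequences exist? And can we find one, at least if we accept a small error?

**Example 1.** Four colleagues choose between pizza (P) and soup (S) on four days.

| | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $a_1$ | P | P | S | P |
| $a_2$ | P | S | S | S |
| $a_3$ | S | P | P | P |
| $a_4$ | S | S | P | S |

Every choice pleases two of them per day. The plan (P,P,S,P) pleases $a_1$ always and $a_4$ never, whereas (P,P,P,S) pleases everybody twice. Long random elections contain enough ties to allow such balancing. The difficulty lies in finding it.

Formally, fix integers $m\ge2$ and $1\le k<m$. An election consists of a set $A$ of $n$ agents, the candidates $C=\{1,\dots,m\}$, and levels $u_1,\dots,u_\tau\colon A\to C$. In a *random election* (impartial culture), all nominations are independent and uniform.

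A *committee sequence* is a tuple $(C_1,\dots,C_\tau)$ of subsets of $C$ with $1\le|C_t|\le k$. We exclude empty committees because electing nobody is trivially equitable. The *score* of agent $a$ is $s(a)=|\{t\mid u_t(a)\in C_t\}|$, and $\mathrm{opt}$ is the largest attainable value of $\min_a s(a)$. We study two search problems.

**$\gamma$-Equitable Sequence**
**Input:** A random election.
**Task:** Find a committee sequence with $\max_a s(a)-\min_a s(a)\le\gamma$.

**$\gamma$-Optimal Egalitarian Sequence**
**Input:** A random election.
**Task:** Find a committee sequence with $\min_a s(a)\ge\mathrm{opt}-\gamma$.

For $\gamma=0$ we speak of *equitable* and of *optimal egalitarian* sequences.

Our reductions start from the shortest independent vectors problem. For a full-rank lattice $\Lambda\subseteq\mathbb Z^d$, let $\lambda$ be the least number such that $\Lambda$ has $d$ linearly independent vectors of Euclidean length at most $\lambda$. Given a basis, $\mathrm{SIVP}_\alpha$ asks for $d$ linearly independent lattice vectors of length at most $\alpha\lambda$.

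We use three increasingly strong worst-case assumptions on randomized algorithms. Here, $\mathrm{poly}$ refers to the input length.

- **(L1)** For no constant $r$ is $\mathrm{SIVP}_{d^r}$ solvable in polynomial time.
- **(L2)** For no constant $r$ is $\mathrm{SIVP}_{d^r}$ solvable in $2^{O(d)}\cdot\mathrm{poly}$ time and polynomial space.
- **(L3)** For every constant $r$ there is a $\delta>0$ such that $\mathrm{SIVP}_{d^r}$ is not solvable in $d^{\delta d}\cdot\mathrm{poly}$ time and polynomial space.

Assumption (L1) is standard in lattice cryptography. The other two are less established. They reflect the gap between sieving, which takes $2^{O(d)}$ time and exponential space [3], and enumeration, which takes $d^{O(d)}$ time and polynomial space [12]. Lombardi and Vaikuntanathan [14] proposed time–space assumptions of this kind. We do not use the Exponential Time Hypothesis, whose refutation has been reported (see [17]).

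**Related Work.** Besides [9], egalitarian committee sequences are studied by Böhm, Bredereck, and Fluschnik [6], and egalitarian temporal elections by Elkind, Neoh, and Teh [10]. Their hardness results concern worst-case elections. Xia and Zheng [19] prove smoothed hardness of rank aggregation, where an adversary chooses the distribution of each vote. Our elections have no adversarial part.

For two candidates, our equitable problem is a random discrepancy problem. Altschuler and Niles-Weed [5] proved that a uniformly random 0/1 matrix with $n$ rows and at least $C_0n\log n$ columns has discrepancy at most one with high probability, for a suitable constant $C_0$. They conjectured that signings of constant discrepancy are hard to find near this threshold. Barriers for stable and online algorithms are known [11], as is worst-case NP-hardness [8].

Two works are closest to ours. Vafa and Vaikuntanathan [18] reduce worst-case lattice problems to balancing Gaussian vectors. As in Ajtai's reduction [2], progress comes from a signed sum that is shorter than its summands. In our setting, a tolerance $\gamma>1$ allows the sum to be longer.

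Albrecht, Lai, and Postlethwaite [4] relate hinted lattice problems, whose solutions are a constant factor longer than the hints, to time–space assumptions. We take from them the idea of turning such a solver into an exponential-time, low-memory sampler of shorter vectors. Our contribution is to obtain this sampler, at every scale needed and for every lattice, from one algorithm that sees only random nominations. Two further ingredients are familiar: binary encodings of lattice instances [15], and halving lattice vectors by means of their classes modulo $2\Lambda$ [1].

**Our Contributions.** Throughout, $\tau=\tau(n)$ is computable in time polynomial in $n$ and satisfies $n\le\tau\le n^\kappa$ for a constant $\kappa$. We call a task *hard* if no randomized polynomial-time algorithm solves it with probability at least $n^{-O(1)}$ for all large even $n$. The probability is over the election and the algorithm's coins.

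**Theorem 1.** *Fix $m\ge2$ and $1\le k<m$.*

1. *Under (L1), finding an equitable sequence is hard.*
2. *Under (L2), finding a $\gamma$-equitable sequence is hard for every constant $\gamma$.*
3. *Under (L3), finding a $\gamma$-equitable sequence is hard for $\gamma=n^\varepsilon$, where $\varepsilon>0$ depends on $\kappa$.*

*If moreover $\tau\ge n^{2m+20}$, then the following hold.*

4. *Parts 2 and 3 also hold for $\gamma$-optimal egalitarian sequences.*
5. *Under (L1), for $m\ge3$ and every constant $\varepsilon>0$, no randomized polynomial-time algorithm finds an optimal egalitarian sequence with probability at least $1-n^{-\varepsilon}$ for all large even $n$.*

The main step is the error-tolerant reduction in Theorem 3. Two positive results complement it:

- For $m\ge3$ and $\tau\ge n^{2m+20}$, with high probability an equitable sequence attains $\mathrm{opt}$, and $\mathrm{opt}$ can be read off the nomination counts (Theorem 4).
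- A tolerance of $2\sqrt{n\ln n}$ is attainable in randomized polynomial time (Proposition 1).

## 2 Preliminaries and Basic Observations

Hidden constants may depend on $m$ and $\kappa$, and we take $n$ and $d$ to be sufficiently large. Our algorithms draw uniform integers from given ranges. Coin flips simulate this with negligible total error.

We regard the scores as a vector $s\in\mathbb Z^A$. The *deviation* of a committee sequence is
$$\min_{y\in\mathbb R}\ \frac1n\sum_{a\in A}|s(a)-y|.$$
A $\gamma$-equitable sequence has deviation at most $\gamma$.

The *tally* of a level lists how many nominations each candidate receives. Let $S_t$ be the sum of the $k$ largest entries in the tally of level $t$, and let $S=\sum_t S_t$. Every committee sequence satisfies $\sum_a s(a)\le S$, so $\mathrm{opt}\le\lfloor S/n\rfloor$.

We use two results on lattices.

**Fact 1** ([13]). *A basis of $\Lambda$ whose vectors have Euclidean length at most $2^d\lambda$ can be computed in polynomial time.*

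**Fact 2** ([2, 16]). *For every polynomially bounded $M=M(d)$, there is a polynomially bounded power of two $q=q(d)$ with the following property. Suppose that a randomized polynomial-time algorithm, given independent uniform $\mathbf a_1,\dots,\mathbf a_M\in\mathbb Z_q^d$, finds with probability $d^{-O(1)}$ a nonzero $z\in\{-1,0,1\}^M$ with $\sum_i z_i\mathbf a_i=0$. Then (L1) fails.*

**Basic Observations.** An algorithm may start by relabeling the agents uniformly at random. The relabeled election is again random, and it is independent of the relabeling. This gives the following.

**Observation 1.** *We may assume that the distribution of the score vector that an algorithm produces on a random election is invariant under permutations of the agents.*

Taking $y=\min_a s(a)$ in the definition of deviation connects our two problems.

**Observation 2.** *If $\mathrm{opt}\ge S/n-2$, then every $\gamma$-optimal egalitarian sequence has deviation at most $\gamma+2$.*

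The next observation follows from Stirling's formula.

**Observation 3.** *A given tally with all entries $n/m+O(1)$ occurs in a random level with probability $\Theta(n^{-(m-1)/2})$, which is at least $n^{-m}$.*

We call the $2^d$ cosets of $2\Lambda$ in $\Lambda$ *classes*. They form a group isomorphic to $\mathbb F_2^d$.

**Lemma 1.** *Let $h>2d\lambda$. The number $N$ of points of a given class in a half-open axis-parallel cube of side $h$ satisfies*
$$(h-2d\lambda)^d\le N\cdot2^d\det\Lambda\le(h+2d\lambda)^d.$$

*Proof.* Round coordinates with respect to $d$ independent vectors of $2\Lambda$ of length at most $2\lambda$. This shows that every point of $\mathbb R^d$ is within distance $d\lambda$ of the class. Hence the Voronoi cells of the class have radius at most $d\lambda$. Each has volume $2^d\det\Lambda$. The cells of the $N$ points lie in the cube enlarged by $d\lambda$ on every side. Up to a null set, they cover the cube shrunk by $d\lambda$ on every side. ∎

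## 3 Intractability

We first explain how nominations encode vectors. We then treat exact equitability, approximate equitability, and the egalitarian problem, in this order.

### 3.1 Levels Encode Vectors

**Construction 1.** Let $d$, $\ell$, and $g_0,\dots,g_{\ell-1}$ be positive integers, and put $W=(m-1)\sum_i g_i2^i$. For each coordinate $j\in\{1,\dots,d\}$, reserve the following agents:

- for each candidate $c<m$ and each $i\in\{0,\dots,\ell-1\}$, a *group* $(j,c,i)$ of $g_i$ agents of weight $2^i$;
- one agent of weight $-W$.

All reserved agents are distinct. Define a linear map $G\colon\mathbb R^A\to\mathbb R^d$ whose $j$th coordinate is the weighted sum over the agents reserved for $j$. Then $G\mathbf 1=0$, and the absolute weights sum to $2dW$.

For a level $u$ and a candidate $c$, let $\xi_c(u)$ be the image under $G$ of the indicator vector of $u^{-1}(c)$. It lies in $\{-W,\dots,W\}^d$. The *code* of $u$ is $(\xi_1(u),\dots,\xi_{m-1}(u))$. ⋄

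The *coefficients* of a committee sequence are
$$z_{t,c}=[c\in C_t]-[m\in C_t]\in\{-1,0,1\}\qquad(c<m).$$

**Observation 4.** *We have $Gs=\sum_t\sum_{c<m}z_{t,c}\,\xi_c(u_t)$. Moreover, every level has a nonzero coefficient.*

*Proof.* By linearity, $Gs=\sum_t\sum_{c\in C_t}\xi_c(u_t)$. Since $G\mathbf 1=0$, we can substitute $\xi_m=-\sum_{c<m}\xi_c$. The second claim holds because $C_t$ is neither empty nor equal to $C$. ∎

In a given level, the group $(j,c,i)$ is *live* if one of its agents nominates $c$ or $m$. The first such agent is its *pivot*. The following is immediate from the independence of the nominations.

**Observation 5.** *In a random level, the groups are live independently, and group $(j,c,i)$ fails to be live with probability $(1-2/m)^{g_i}$. Given the identities of the pivots and all other nominations, each pivot chooses independently and uniformly between her two candidates. If the pivot of $(j,c,i)$ chooses $c$ instead of $m$, then coordinate $j$ of $\xi_c$ grows by $2^i$, and the rest of the code is unchanged.*

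### 3.2 Equal Scores Solve Lattice Problems

**Theorem 2.** *Let $0<\varepsilon\le1$. Under (L1), it is hard to find a committee sequence in which all but at most $n^{1-\varepsilon}$ agents have the same score.*

*Proof.* Suppose that an algorithm succeeds with probability $p\ge n^{-O(1)}$. Given $d$, let $n=2d^{\lceil3/\varepsilon\rceil}$ and $M=(m-1)\tau$. Take $q=2^\ell$ from Fact 2, and index the given vectors as $\mathbf a_{t,c}$ with $t\le\tau$ and $c<m$.

Apply Construction 1 with all $g_i=d$. This reserves $O(d^2\log d)$ agents, which is at most $n^\varepsilon/2$.

Draw a random election. In each level $t$ in which all groups are live, reset the pivots' nominations so that
$$\xi_c(u_t)\equiv\mathbf a_{t,c}\pmod q\qquad\text{for all }c<m.$$
By Observation 5, there is exactly one way to do this. Since the $\mathbf a_{t,c}$ are uniform and independent, so are the pivots' new choices. The result is thus again a random election. All groups are live in all levels with probability $1-2^{-\Omega(d)}$.

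Run the algorithm. Given that it succeeds, Observation 1 and a union bound show that all reserved agents have the same score with probability at least $1/2$. In that case $Gs=0$. By Observation 4, with probability at least $p/2-2^{-\Omega(d)}$ the coefficients form a nonzero solution of $\sum_{t,c}z_{t,c}\mathbf a_{t,c}\equiv0\pmod q$. Fact 2 now contradicts (L1). ∎

### 3.3 Nearly Equal Scores Solve Lattice Problems in Small Space

**Theorem 3.** *Let $\gamma(n)\ge1$ be integer-valued and computable in time polynomial in $n$. Suppose that a randomized polynomial-time algorithm finds, for all large even $n$ and with probability at least $n^{-O(1)}$, a committee sequence of deviation at most $\gamma(n)$ in a random election. Then $\mathrm{SIVP}_{d^{2\kappa+3}}$ has a randomized algorithm that uses polynomial space and time*
$$2^{O(d)}\,\gamma(n)^d\cdot\mathrm{poly},\qquad\text{where } n=2d\lceil\log_2 d\rceil^3 .$$

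We call the assumed algorithm the *solver*. It combines lattice vectors into a vector about $\gamma$ times as long, which by itself is no progress. However, each answer involves every level. By mixing the levels of two stored elections, we therefore obtain exponentially many different combinations, enough to reach every class. A short vector from the right class lets us halve a long lattice vector. Repeated halving followed by rejection then yields exactly uniform lattice points from a box of half the original side length.

**Setup.** Let $p\ge n^{-O(1)}$ be a lower bound on the solver's success probability, and write $\gamma=\gamma(n)$. We may assume $\gamma\le\tau$. Compute a basis $\mathbf b_1,\dots,\mathbf b_d$ as in Fact 1, and put $\beta=\sum_i\|\mathbf b_i\|_1$. Then $\lambda\le\beta\le d^22^d\lambda$.

Apply Construction 1 with $\ell=\lceil\log_2\tau\rceil$ and $g_i=\ell-i$. This reserves $O(d\log^2d)$ agents, which is at most $n$. We have $W=(m-1)(2^{\ell+1}-\ell-2)$, and hence
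$$(m-1)\tau\le W\qquad\text{and}\qquad 2W+1\le4m2^\ell. \tag{1}$$

For a power of two $h$, define the *cells*, the *box*, and a radius by
$$Q_h(\xi)=h\xi+[0,h)^d,\qquad K_h=\bigcup_{\xi\in\{-W,\dots,W\}^d}Q_h(\xi),\qquad R_h=5\gamma dWh.$$

Let $H=16m\tau d^2\lambda$, and call $h$ *coarse* if $h\ge H$. The algorithm does not need to know $H$. For cubes of any common side $h\ge H$, Lemma 1 and Bernoulli's inequality give two estimates.

- **(A)** For any two pairs of a cube and a class, the numbers of points they contain have ratio at least $1-1/(4m\tau)$.
- **(B)** Each cube contains at least $h^d/(2\det\Lambda)$ lattice points.

We alternate between two kinds of randomized procedures.

- An *$h$-sampler* succeeds with probability at least $1/2$. Given success, its output is uniform on $\Lambda\cap K_h$.
- An *$h$-corrector* receives a class. For every class, it returns with probability at least $1/2$ a vector of that class of $\ell_1$-norm at most $R_h$. Otherwise it reports failure.

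#### 3.3.1 Samplers Yield Levels

A *tagged level* is a tuple $(u,v_1,\dots,v_{m-1})$, where $u$ is a level and $v_c\in\Lambda\cap Q_h(\xi_c(u))$ for all $c<m$. We call the $v_c$ its *tags*.

**Lemma 2.** *Let $h$ be coarse. There is a procedure that uses $m-1$ calls to an $h$-sampler and polynomial further time, and succeeds with probability at least $2^{-O(d)}$. Given success, it outputs a uniformly random tagged level.*

*Proof.* Let $P(\xi)$ be the probability that a random level has code $\xi$. By Observation 5, different choices of the pivots give different codes. Hence
$$P(\xi)\le\mathbb E\big[2^{-\#\text{live groups}}\big]=\Bigg(\prod_{i=0}^{\ell-1}\frac{1+(1-2/m)^{\ell-i}}2\Bigg)^{(m-1)d}\le P^*,$$
where $P^*=2^{m^2d-(m-1)\ell d}$. The last step uses $\sum_{i\ge1}(1-2/m)^i\le m/2$.

We can compute $P(\xi)$, and draw a uniform level with code $\xi$, in polynomial time. Indeed, different coordinates use disjoint sets of agents. For one coordinate, dynamic programming over its agents needs only $(2W+1)^{m-1}$ partial sums.

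Draw $v_1,\dots,v_{m-1}$ with the sampler, and let $\xi$ list their cells. Accept with probability $P(\xi)/P^*$, and then draw a uniform level with code $\xi$. Suppose the sampler outputs each point with probability $\theta$. Then each tagged level is output with probability
$$\theta^{m-1}\cdot\frac{P(\xi)}{P^*}\cdot\frac1{m^nP(\xi)},$$
which is the same for all of them.

By (A), one call of the sampler hits any given cell of $K_h$ with probability at least $(2W+1)^{-d}/4$. Since $\sum_\xi P(\xi)=1$, the success probability is at least
$$4^{-(m-1)}(2W+1)^{-(m-1)d}/P^*.$$
By (1), this is at least $2^{-O(d)}$. ∎

#### 3.3.2 Levels Yield Correctors

**Construction 2.** A *pool* consists of $2\tau$ independent uniform tagged levels $(u^{t,i},v^{t,i}_1,\dots,v^{t,i}_{m-1})$, where $t\le\tau$ and $i\in\{0,1\}$.

A *trial* on the pool draws $\iota\in\{0,1\}^\tau$ uniformly and runs the solver on the election $(u^{t,\iota_t})_{t\le\tau}$. The trial *passes* if the solver returns a committee sequence with $\|Gs\|_1\le4\gamma dW$. It then outputs the lattice vector
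$$f=\sum_t\sum_{c<m}z_{t,c}\,v_c^{t,\iota_t}. \qquad ⋄$$

Each tag differs from the corresponding vector $h\xi_c$ by at most $dh$ in $\ell_1$-norm. By Observation 4 and (1), every output satisfies
$$\|f\|_1\le h\|Gs\|_1+(m-1)\tau dh\le R_h. \tag{2}$$

Call a pool *good* if, for every class, a trial outputs a vector of that class with probability at least $p2^{-d}/8$.

**Lemma 3.** *If $h$ is coarse, then a pool is good with probability at least $p/16$.*

*Proof.* Whether a pool is good depends only on its levels and on the classes of its tags. The probability of a given outcome of these data is proportional to a product of $2\tau(m-1)$ numbers, each counting the points of one class in one cell. By (A), every outcome has at least
$$\Big(1-\frac1{4m\tau}\Big)^{2\tau(m-1)}\ge\frac12$$
times its probability under the uniform distribution. It thus suffices to prove the bound $p/8$ when all levels and all classes are independent and uniform. We assume this from now on.

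The solver then receives a random election. Condition on its success, and let $y$ be the lower median of the scores. By Observation 1, every agent satisfies $\mathbb E|s(a)-y|\le\gamma$. Since $Gs=G(s-y\mathbf 1)$, we get $\mathbb E\|Gs\|_1\le2\gamma dW$. By Markov's inequality, a trial therefore passes with overall probability at least $p/2$.

Let $\mu$ be the probability that a trial passes, given the levels of the pool. It does not depend on the classes. As $\mathbb E\mu\ge p/2$, we have $\mu\ge p/4$ with probability at least $p/4$. Fix such levels.

The *pattern* of a passing trial is the set of positions $(t,\iota_t,c)$ with $z_{t,c}\ne0$. The class of the output is the sum of the classes of the tags at these positions. By Observation 4, a pattern is nonempty and determines $\iota$. So each pattern $T$ occurs with some probability $\mu_T\le2^{-\tau}$, and $\sum_T\mu_T=\mu$.

Two distinct nonzero vectors over $\mathbb F_2$ are linearly independent. Over the random classes of the tags, the sums belonging to different patterns are hence uniform and pairwise independent. For a class $\Gamma$, let $Y_\Gamma$ be the total probability of the patterns whose sum is $\Gamma$. Then
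$$\mathbb EY_\Gamma=\mu2^{-d},\qquad \operatorname{Var}Y_\Gamma\le2^{-d}\sum_T\mu_T^2\le\mu2^{-d-\tau}.$$

By Chebyshev's inequality and a union bound over the classes,
$$\Pr\big[\exists\,\Gamma\colon Y_\Gamma<\mu2^{-d}/2\big]\le 4\cdot2^{2d-\tau}/\mu\le1/2,$$
because $\tau\ge n\ge3d$ and $\mu\ge d^{-O(1)}$. The pool is thus good with probability at least $p/8$. ∎

**Corollary 1.** *Let $h$ be coarse. With probability at least $1-\mathrm e^{-d}$, a list of $\lceil16d/p\rceil$ independent pools provides an $h$-corrector that runs in $2^d\cdot\mathrm{poly}$ time and polynomial space.*

*Proof.* By Lemma 3, with this probability one of the pools is good. Given a class, run $\lceil8\cdot2^d/p\rceil$ trials on each pool, and return the first output in that class. This succeeds with probability at least $1-1/\mathrm e$. The norm bound is (2). ∎

#### 3.3.3 Correctors Yield Samplers at Half the Scale

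**Lemma 4.** *Let $h$ be coarse. From an $h$-corrector we obtain an $(h/2)$-sampler. It makes at most $2d(330\gamma)^d$ calls to the corrector, with polynomial further time per call and polynomial further space.*

*Proof.* Let $X=3\cdot2^dR_h$. Draw a uniform vector $x\in\mathbb N_0^d$ with coordinate sum at most $X$. Independently replace each $x_i$ by $-x_i-1$ with probability $1/2$. The result is uniform on a set $Z$ that contains all integer points of $\ell_1$-norm at most $X$. Its size satisfies
$$|Z|=2^d\binom{X+d}d\le\Big(\frac{4\mathrm eX}d\Big)^d=2^{d^2}(60\mathrm e\gamma Wh)^d. \tag{3}$$

Write $x=\sum_i\alpha_i\mathbf b_i$, and put $w_0=\sum_i\lfloor\alpha_i\rfloor\mathbf b_i$. Exactly $\det\Lambda$ integer points round to each lattice point, and all of them lie within $\ell_1$-distance $\beta$ of it. Since $h$ is coarse, we have $\beta\le2^dR_h$. Hence
$$\Pr[w_0=v]=\frac{\det\Lambda}{|Z|}\qquad\text{for all }v\in\Lambda\text{ with }\|v\|_1\le2\cdot2^dR_h. \tag{4}$$

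For $i=0,\dots,d-1$, call the corrector with fresh coins on the class of $w_i$. If it returns $f_i$, put $w_{i+1}=(w_i-f_i)/2$, which lies in $\Lambda$. The attempt succeeds, with output $w_d$, if no call fails and $w_d\in K_{h/2}$.

For $f\in\Lambda$, let $\pi(f)$ be the probability that the corrector returns $f$ when given the class of $f$. Summing over the $2^d$ classes gives $\sum_f\pi(f)\ge2^{d-1}$.

Fix $w\in\Lambda\cap K_{h/2}$, and note that $\|w\|_1\le R_h$. Take any $f_0,\dots,f_{d-1}$ in the support of $\pi$. Setting $w_d=w$ and $w_i=2w_{i+1}+f_i$ defines the unique run that has these answers and ends in $w$. In this run, $w_i$ and $f_i$ do have the same class. The run starts at
$$w_0=2^dw+\sum_{i<d}2^if_i,$$
which is covered by (4). Summing over all choices of the $f_i$ gives
$$\Pr[\text{the attempt outputs }w]=\frac{\det\Lambda}{|Z|}\Big(\sum_f\pi(f)\Big)^d .$$
This does not depend on $w$. The output is therefore exactly uniform, however biased the corrector may be.

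The box $K_{h/2}$ contains a cube of side $Wh\ge H$. By (B) and (3), an attempt succeeds with probability at least
$$\frac{(Wh)^d}{2\det\Lambda}\cdot\frac{2^{d^2-d}\det\Lambda}{2^{d^2}(60\mathrm e\gamma Wh)^d}\ge\frac1{2(330\gamma)^d}.$$
We make up to $2(330\gamma)^d$ independent attempts and return the first output. This succeeds with probability at least $1-1/\mathrm e$. ∎

*Proof of Theorem 3.* Let $h_0$ be the least power of two with $h_0\ge32m\tau d^2\beta$. Then $h_0/2$ is coarse. Every class contains a sum of distinct basis vectors, whose $\ell_1$-norm is at most $\beta\le R_{h_0}$. This gives an $h_0$-corrector, and Lemma 4 gives an $(h_0/2)$-sampler.

We perform rounds for $h=h_0/2,h_0/4,\dots$, stopping after $2d$ rounds or when $h=1$. A round consists of three steps.

1. Call the current sampler $d^2$ times, and record its outputs.
2. Draw $\lceil16d/p\rceil$ pools by Lemma 2. Allow $2^{O(d)}$ attempts per tagged level, so that, given an $h$-sampler with coarse $h$, this step fails with probability at most $\mathrm e^{-d}$. If it fails, end the rounds.
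3. Use the new pools, Corollary 1, and Lemma 4 to define the next sampler. Discard the old pools.

In the end, we greedily select $d$ linearly independent recorded vectors in order of increasing length.

*Time and space.* Each new sampler calls only the solver on its stored pools. It does not call earlier samplers, so the costs of the rounds add up. All loops have fixed bounds, whether or not $h$ is coarse. The total time is $2^{O(d)}\gamma^d\cdot\mathrm{poly}$. We store two lists of pools, the recorded vectors, and counters, all of polynomial size.

*Correctness.* Let $h^*<2H$ be the least coarse power of two. Since $h_0/H\le4\beta/\lambda\le2^{2d}$, the value $h^*$ belongs to one of the planned rounds. With probability at least $1-4d\mathrm e^{-d}$, we enter this round with an $h^*$-sampler.

The lattice points in a proper linear subspace meet at most $2^{d-1}$ classes. By (A), a uniform point of $\Lambda\cap K_{h^*}$ lies in any given class with probability at least $2^{-d-1}$. Each call of the sampler thus returns a point outside a given proper subspace with probability at least $1/8$.

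Consequently, with probability $1-o(1)$, the $d^2$ calls yield $d$ linearly independent vectors. Their lengths are at most
$$\sqrt d\,(W+1)h^*=O(\tau^2d^{5/2})\,\lambda\le d^{2\kappa+3}\lambda,$$
because $\tau\le d^{\kappa+o(1)}$. The greedy selection is at least as good. ∎

### 3.4 Egalitarian Sequences Inherit the Hardness

We use the existence result of Theorem 4, whose proof is independent of this section.

*Proof of Theorem 1.* Part 1 follows from Theorem 2, and part 2 from Theorem 3.

For part 3, take $\delta$ from (L3) for $r=2\kappa+3$, and choose a rational $\varepsilon$ with $0<\varepsilon<\delta$. For $\gamma=O(n^\varepsilon)$, the running time in Theorem 3 is $d^{(\varepsilon+o(1))d}\cdot\mathrm{poly}$. This contradicts (L3).

For part 4, Theorem 4 gives $\mathrm{opt}\ge S/n-2$ with probability $1-2^{-\Omega(n)}$ for even $n$. By Observation 2, an algorithm for the egalitarian problem attains deviation at most $\gamma+2$ with probability at least $n^{-O(1)}$. Theorem 3 applies as before.

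For part 5, we may assume $\varepsilon\le1$. We first show that $S$ is nearly uniform modulo $n$. Take a nonincreasing tally with entries $n/m+O(1)$. Moving one nomination from candidate $m$ to candidate $1$ raises $S_t$ by one. By Observation 3, $S_t$ thus takes two consecutive values with probability at least $n^{-m}$ each. For every $n$th root of unity $\omega\ne1$, it follows that
$$|\mathbb E\,\omega^{S_t}|\le1-n^{-m}\big(2-|1+\omega|\big)\le1-4n^{-m-2}.$$
The $S_t$ are independent, and $\tau\ge n^{m+3}$. By Fourier inversion, every residue of $S$ has probability at least $1/(2n)$.

Hence $(S\bmod n)\le n^{1-\varepsilon/2}$ with probability at least $n^{-\varepsilon/2}/2$. Suppose that this holds and that $\mathrm{opt}=\lfloor S/n\rfloor$. Then, in any optimal egalitarian sequence, at most $n^{1-\varepsilon/2}$ agents have a score other than $\mathrm{opt}$. By Theorem 4, an algorithm as in part 5 finds such a sequence with probability at least
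$$n^{-\varepsilon/2}/2-n^{-\varepsilon}-2^{-\Omega(n)}.$$
This contradicts Theorem 2. ∎

## 4 Tractability

We show that the sequences in question exist, and that larger tolerances are efficiently attainable.

### 4.1 Many Levels Make the Optimal Score Easy

The following is in the spirit of integrality-gap bounds for random integer programs [7]. We have not optimized the exponent.

**Theorem 4.** *Let $\tau\ge n^{2m+20}$. With probability $1-2^{-\Omega(n)}$, a random election has the following property.*

1. *If $m\ge3$, some committee sequence gives every agent score exactly $\lfloor S/n\rfloor$. In particular, $\mathrm{opt}=\lfloor S/n\rfloor$.*
2. *If $m=2$ and $n$ is even, some committee sequence satisfies $|s(a)-S/n|<2$ for every agent $a$.*

*In both cases, the committee of each level $t$ receives at least $S_t-1$ nominations.*

*Proof.* Let $\sigma=1$ if $m\ge3$, and $\sigma=2$ if $m=2$. We build a sequence with the right total score, and then move score between agents in units of $\sigma$.

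Fix a tally $n_1\ge\dots\ge n_m$ with entries $n/m+O(1)$ and $n_k=n_{k+1}$. Call levels with this tally *tied*. If $m\ge3$, also fix such a tally with $n_k=n_{k+1}+1$, and call its levels *close*. For $m\ge3$ both tallies exist, since candidate $1$ or candidate $m$ lies outside $\{k,k+1\}$ and can absorb the remainder. For $m=2$, the tied tally exists because $n$ is even.

By Observation 3 and Chernoff's bound, with probability $1-2^{-\Omega(n)}$ each kind occurs at least $\tau n^{-m}/2$ times. Condition on all tallies, assuming this event. The levels remain independent, and each is uniform among the levels with its tally.

*The total score.* In every level, elect $k$ most nominated candidates, breaking ties by index. If $m\ge3$, replace $k$ by $k+1$ in the first $(S\bmod n)$ close levels. The total score is now $S'=n\lfloor S/n\rfloor$ if $m\ge3$, and $S'=S$ if $m=2$.

Replacing $k$ by $k+1$ in a tied level $t$ preserves the total. It adds a vector $\Delta_t\in\{-1,0,1\}^A$ to the scores.

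*Switches.* From the tied levels, form at least $\tau n^{-m-2}/3$ disjoint *batches* of $n^2$ levels each. For distinct agents $a,a'$, a *switch of type $(a,a')$* is a pair $(J,J')$ of subsets of one batch with
$$\sum_{t\in J'}\Delta_t-\sum_{t\in J}\Delta_t=\sigma(\mathbf 1_a-\mathbf 1_{a'}).$$

We claim that a batch has a switch with probability at least $n^{-4}$. Since $2^{n^2}>(2n^2+1)^n$, every batch has two distinct subsets $J,J'$ with equal sums. Say $t\in J'\setminus J$. There are agents $a,a'$ with $\Delta_t(a')-\Delta_t(a)=\sigma$. Exchanging their nominations in level $t$ turns $(J,J')$ into a switch.

So every possible batch is one exchange away from a batch with a switch. All possible batches are equally likely, and each has at most $n^4$ neighbors under exchanges. The claim follows.

In each batch that has a switch, choose one uniformly and independently, and replace $k$ by $k+1$ in the levels of $J$. The whole experiment is symmetric in the agents, which has two consequences.

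First, every agent has expected score $S'/n$. Her score is a sum of independent contributions from the batches and from the remaining levels. The squared ranges of these contributions sum to at most $\tau n^2$. By Hoeffding's inequality, with probability $1-2^{-\Omega(n)}$ all scores are within $D=n^{3/2}\sqrt\tau$ of $S'/n$.

Second, each batch independently has a chosen switch of any given type with probability at least $n^{-6}$. By Chernoff's bound, with probability $1-2^{-\Omega(n)}$ every type occurs at least $\tau n^{-m-8}/6\ge D+2$ times.

*Balancing.* Assume both events. There is an integer vector $s^*\equiv s\pmod\sigma$ with sum $S'$ and $|s^*(a)-S'/n|<\sigma$ for all $a$. To obtain it, give each agent the largest value at most $S'/n$ in her residue class. Then add $\sigma$ for as many agents below $S'/n$ as are needed to reach the sum $S'$.

Each agent must give or receive at most $D+2$ units. Pair up the units to be given with those to be received. Realize each transfer by passing from $J$ to $J'$ in an unused batch of the right type. This yields the scores $s^*$. For $m\ge3$, they all equal the integer $S'/n$. ∎

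### 4.2 Large Tolerances Are Attainable

For comparison, we record what standard randomized rounding achieves.

**Proposition 1.** *For every election, one can find in polynomial time, each with probability at least $1-2/n$, a $2\sqrt{n\ln n}$-equitable sequence and a $\sqrt{n\ln n}$-optimal egalitarian sequence.*

*Proof.* Suppose that we are given, for each level, a distribution over the committees of size $k$. Consider the polytope of all such families of distributions with the same expected scores. It is defined by $\tau+n$ equations and nonnegativity. At a vertex, at most $n$ levels are therefore fractional.

Compute a vertex and sample its levels independently. By Hoeffding's inequality, with probability at least $1-2/n$ all scores are within $\sqrt{n\ln n}$ of their expectations.

For the first claim, start from the uniform distributions, which give each agent expected score $\tau k/m$. For the second, start from distributions that maximize the least expected score, found by linear programming. ∎

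## 5 Epilogue

In sufficiently long random elections with at least three candidates, utilitarian, egalitarian, and equitable goals agree up to rounding. Under lattice assumptions, a sequence meeting these goals is nevertheless out of reach in polynomial time. Its score is easy to compute, so the decision problem alone does not reveal this difficulty.

**Other Variants.** Our hardness results for equitable sequences persist under any further constraint on the committees, such as the per-level quota of [9]. Two special cases are of independent interest.

**Corollary 2.** *Under (L2), the following tasks are hard for every constant $\gamma$. Under (L3), they are hard for $\gamma=n^\varepsilon$ with some $\varepsilon>0$ depending on $\kappa$.*

1. *Given a uniformly random $B\in\{0,1\}^{n\times\tau}$ with $n\le\tau\le n^\kappa$, find $\chi\in\{-1,1\}^\tau$ with $\|B\chi\|_1\le\gamma n$. In particular, achieving $\|B\chi\|_\infty\le\gamma$ is hard.*
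2. *Given $n$ uniformly random strings over a fixed alphabet of size $m\ge2$, of length $\tau$ with $n^{2m+20}\le\tau\le n^\kappa$, solve Closest String within additive error $\gamma$.*

*Proof.* For part 1, take $m=2$ and $k=1$. Let agent $a$ nominate candidate $1$ in level $t$ exactly if $B_{a,t}=1$, and elect candidate $1$ exactly if $\chi_t=1$. Then
$$s=B\chi+|\{t\mid\chi_t=-1\}|\cdot\mathbf 1.$$
The deviation is thus at most $\gamma$, and Theorem 3 applies.

For part 2, take $k=1$ and regard the strings as agents. The Hamming distance from agent $a$ to the elected string is $\tau-s(a)$. Part 4 of Theorem 1 applies. ∎

For $\tau=\Theta(n\log n)$, part 1 confirms, conditionally on (L2), the hardness that Altschuler and Niles-Weed conjectured for uniformly random 0/1 matrices.

**Outlook.** Three questions remain open. Can hardness for every constant tolerance be based on (L1) alone? Is every tolerance $n^{1/2-\varepsilon}$ hard, which would nearly match Proposition 1? Finally, how many levels are needed for the egalitarian optimum to reach $\lfloor S/n\rfloor$? A better exponent in Theorem 4 would directly widen the range in part 4 of Theorem 1.
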